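# Generic Determination of the Coefficient Function in a Hyperbolic Problem from One Final Snapshot

Claude

*Autonomous unpublished manuscript*

We ask whether the coefficient $q(x)$ in $u_{tt}-\Delta u+q(x)u=0$ with Dirichlet conditions is determined by the final displacement $u(\cdot,T)$ of one solution. On every bounded open subset of $\mathbb R^n$, and for all but countably many $T$, we prove that a generic initial state of finite energy distinguishes all Hölder continuous coefficients. The remaining results concern a string of length $\pi$. We give explicit initial states that distinguish all $W_2^1$ coefficients when $T/\pi$ is irrational, with Hölder stability on bounded sets when $T/\pi$ is Diophantine. Among smoother initial states, uniqueness fails on a nonempty open set. Finally, let $T/\pi$ be irrational and let the initial state be sufficiently regular, with nondegenerate displacement. Then Lipschitz stability up to finitely many modes holds exactly when zero is outside the spectrum of a quasi-periodic Schrödinger operator formed from the initial and final displacements. In a simple example this is the almost Mathieu operator.

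## 1. Introduction

The equation $u_{tt}-\Delta u+q(x)u=0$ describes a string or membrane on an elastic support of stiffness $q$. A common way to identify such a quantity is to fit the computed displacement at a final time to an observed one. The fit can recover the true coefficient only if the final displacement determines it.

The earlier work closest to this question is the following.

İğret Araz and Subaşı [1] have considered the problem

$$
\begin{aligned}
&u_{tt}-u_{xx}+q(x)u=0,\quad (x,t)\in(0,l)\times(0,T),\\
&u(x,0)=\varphi(x),\quad u_t(x,0)=\psi(x),\quad u(0,t)=u(l,t)=0,
\end{aligned}\tag{1}
$$

with the functional

$$
J_\alpha(q)=\int_0^l[u(x,T;q)-y(x)]^2dx+\alpha\|q-r\|^2_{W_2^1}\tag{2}
$$

on the set

$$
Q=\{q\in W_2^1(0,l):\ 0<q_1\le q\le q_2,\ \|q\|_{W_2^1}\le q_3\}.\tag{3}
$$

They have computed the gradient, proved its Lipschitz continuity, and derived a necessary condition for optimality. For uniqueness of the minimizer they use Goebel's theorem [2], which applies to a dense set of initial guesses $r$. That uniqueness comes from the penalty and says nothing about injectivity of $q\mapsto u(\cdot,T;q)$. Related variational problems have been treated by Hasanov [3] for sources and by Tagiyev [4] for coefficients.

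Isakov [5], and more recently Zhang, Zhang, and Zhou [6], have proved uniqueness from final data for diffusion equations. Their positivity and monotonicity arguments are not available for waves.

Bourgin and Duffin [7] have shown that prescribing the displacement of a string at two times leads to small denominators, even when the equation is known. A recent treatment is given in [8].

Bukhgeim and Klibanov [9] and Imanuvilov and Yamamoto [10] have determined hyperbolic coefficients from one solution by Carleman estimates. Helin, Lassas, and Oksanen [11] and Feizmohammadi and Kian [12] have used one rough source that combines infinitely many experiments, an idea that also underlies Section 5. These works observe the solution throughout a time interval.

Caro and Ruiz [13] have determined the potential of a Schrödinger equation from final states. Further uniqueness and stability results appear in [14, 15]. Their data are the final states produced by all initial states.

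Here we use one initial state and one instant of observation. We are not aware of an earlier global uniqueness theorem, or of an exact stability criterion, for this problem.

## 2. Statement of the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a nonempty bounded open set. No regularity of its boundary is assumed. We consider

$$
\begin{aligned}
&u_{tt}-\Delta u+q(x)u=0\quad\text{in }\Omega\times(0,T),\\
&(u,u_t)|_{t=0}=\Phi=(\varphi,\psi),\qquad u|_{\partial\Omega}=0,
\end{aligned}\tag{4}
$$

and write the solution as $u(t;q)$. Coefficients and initial states are real, and linear operators are complexified when convenient. By *the string* we mean $\Omega=(0,\pi)$, to which (1) reduces by scaling.

Let $A$ be the square root of the Dirichlet operator $-\Delta$. It has compact resolvent and eigenvalues $0<\omega_1\le\omega_2\le\cdots$. With $\|\cdot\|$ denoting the $L_2$ norm, put

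$$
X^s=D(A^s),\qquad \|v\|_s=\|A^sv\|,\qquad E^s=X^s\times X^{s-1}.\tag{5}
$$

Thus $E^1=\mathring W_2^1(\Omega)\times L_2(\Omega)$ is the energy space.

A Borel set in $E^1$ is *Haar null* if some Borel probability measure vanishes on all its translates [16]. A property holds for *generic* $\Phi$ if it holds outside a set that is both meagre and Haar null.

Our subject is the injectivity and stability, for one fixed $\Phi$, of the map

$$
q\longmapsto u(T;q).\tag{6}
$$

Section 3 gives an identity for the difference of two solutions. Section 4 contains the main result, Theorem 2: outside a countable set of times, (6) is injective on Hölder continuous coefficients for generic $\Phi\in E^1$.

Sections 5–8 treat the string only. Section 5 gives explicit initial states and, at Diophantine times, a Hölder estimate. Section 6 shows that injectivity is not generic in $E^4$. Section 7 gives the spectral criterion for Lipschitz stability under a regularity and nondegeneracy assumption. Section 8 returns to the minimizers of (2).

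## 3. Solvability of the Problem and the Difference Problem

Let $b:X^s\to X^{s-1}$ be bounded, $\Phi\in E^s$, and $F\in L_1(0,T;X^{s-1})$. We understand $v_{tt}+A^2v+bv=F$, with initial state $\Phi$, as the Volterra equation

$$
v(t)=\cos(tA)\varphi+A^{-1}\sin(tA)\psi+\int_0^tA^{-1}\sin((t-\tau)A)(F-bv)(\tau)\,d\tau.\tag{7}
$$

Its Neumann series converges. Hence the solution exists, is unique, depends analytically on $(b,\Phi)$, and satisfies

$$
\max_{0\le t\le T}\|(v,v_t)\|_{E^s}\le C\Big(\|\Phi\|_{E^s}+\int_0^T\|F\|_{s-1}dt\Big),\tag{8}
$$

uniformly for bounded $\|b\|$. For $s=1$ and $b=q\in L_\infty$, this is the usual generalized solution of (4). For the string, functions in $W_2^1$ are multipliers of $X^1$, so for $q\in W_2^1$ we may take any $s\in[1,2]$.

Let $p,q,h\in L_\infty(\Omega)$ and $u=u(\cdot\,;p)$. The difference problem is

$$
w_{tt}+A^2w+qw=-hu,\qquad w(0)=w_t(0)=0.\tag{9}
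$$

When $h=q-p$, its solution is $u(\cdot\,;q)-u(\cdot\,;p)$. With $u^0=u(\cdot\,;0)$, define

$$
\Lambda_h\Phi=\int_0^T\cos((T-t)A)\,[h\,u^0_t(t)]\,dt.\tag{10}
$$

**Lemma 1.** *For $\Phi\in E^1$ we have $w(T)\in X^2$ and*

$$
A^2w(T)=\cos(TA)(h\varphi)-hu(T)+\int_0^T\cos((T-t)A)(hu_t)\,dt+R,\tag{11}
$$

$$
R=\int_0^T\cos((T-t)A)(qw_t)\,dt-qw(T).\tag{12}
$$

*Uniformly for $p,q,h$ in bounded subsets of $L_\infty$,*

$$
\|A^2w(T)\|\le C\|h\|_\infty\|\Phi\|_{E^1},\tag{13}
$$

*and, with $\sigma=0$,*

$$
\|A^2w(T)-\Lambda_h\Phi\|_\sigma\le C\max_{0\le t\le T}\|u(t)\|_\sigma.\tag{14}
$$

*For the string, (14) also holds with $\sigma=1$, uniformly for $p,q,h$ in bounded subsets of $W_2^1$.*

*Proof.* The function $F=hu+qw$ belongs to $C^1([0,T];L_2)$, and

$$
w(T)=-\int_0^TA^{-1}\sin((T-t)A)F(t)\,dt.
$$

Since $A\sin((T-t)A)=\frac d{dt}\cos((T-t)A)$, integration by parts gives (11). Then (8) gives (13).

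The functions $w$ and $u-u^0$ solve problems with zero initial state and sources $-hu$ and $-pu$. By (8) with $s=1+\sigma$, the $X^\sigma$ norms of $w$, $w_t$, and $(u-u^0)_t$ are at most $C\max_t\|u(t)\|_\sigma$. Substitution in (11) proves (14). □

We also need one explicit solution. Let $\lambda_k$ be the eigenvalues of $A^2+p$ and $\chi_k$ its orthonormal eigenfunctions. For constants $b_0,b_1$, put

$$
f_t(\lambda)=b_0\cos(t\sqrt\lambda)+b_1\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda}.
$$

Substitution in each mode shows that the solution of $w_{tt}+(A^2+p)w=-f_t(\lambda_1)g$ with zero initial state satisfies

$$
w(T)=\sum_k\frac{f_T(\lambda_k)-f_T(\lambda_1)}{\lambda_k-\lambda_1}\langle g,\chi_k\rangle\chi_k.\tag{15}
$$

The quotient means $f_T'(\lambda_1)$ when $\lambda_k=\lambda_1$.

## 4. Uniqueness of the Coefficient for Generic Initial States

**Theorem 2.** *For every nonempty bounded open set $\Omega\subset\mathbb R^n$ there is an at most countable set $\mathcal T\subset(0,\infty)$ with the following property. If $T\notin\mathcal T$, then for generic $\Phi\in E^1$ the implication*

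$$
u(T;q)=u(T;p)\ \Longrightarrow\ q=p
$$

*holds simultaneously for all Hölder continuous functions $p,q$ on $\overline\Omega$. Moreover:*

*(a) for the string, $\mathcal T\subset\pi\mathbb Q$;*

*(b) if $n\ge2$ and $\Omega$ is convex, $\mathcal T$ contains no $T<\frac12\operatorname{diam}\Omega$.*

The coefficients need not be small, close to each other, or known near the boundary. Their Hölder exponents are arbitrary.

The proof uses the averaged coefficient

$$
B_T(h)=\int_0^Te^{-itA}\,h\,e^{itA}\,dt,\tag{16}
$$

defined as a strong integral on $L_2$. Such averages go back to Weinstein [17]. Conjugation by $e^{itA}$ modulo compact operators is Connes' substitute for the geodesic flow [18]. It lets us avoid reflected rays altogether. We define

$$
\mathcal T=\{T>0:\ B_T(h)\text{ is compact for some nonzero real }h\in C(\overline\Omega)\}.
$$

Four lemmas precede the proof of the theorem.

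**Lemma 3.** *Let $h\in C(\overline\Omega)$ and let $B_T(h)$ be compact. If $|\theta|=1$ and the segment $[x_0,x_0+T\theta]$ lies in $\Omega$, then*

$$
\int_0^Th(x_0+t\theta)\,dt=0.\tag{17}
$$

*Proof.* We use the standard geometric optics solution. Take $a\in C_c^\infty$ supported close to $x_0$, and put

$$
v(x,t)=e^{ik(t-\theta\cdot x)}a(x-t\theta).
$$

As $k\to\infty$, we have in $L_2$, uniformly on $[0,T]$,

$$
v_{tt}+A^2v=O(1),\qquad v_t=ikv+O(1),\qquad (A^2-k^2)v=O(k).
$$

Applying $(A+k)^{-1}$ to the last relation gives $Av=kv+O(1)$. Thus $z=v_t+iAv$ satisfies $z=2ikv+O(1)$ and $z_t-iAz=O(1)$. It follows that $e^{itA}v(0)=v(t)+O(1/k)$, and

$$
\langle B_T(h)v(0),v(0)\rangle\to\int|a(x)|^2\int_0^Th(x+t\theta)\,dt\,dx.
$$

Since $v(0)$ tends weakly to zero, compactness makes this limit zero. Concentrating $|a|^2$ at $x_0$ gives (17). □

**Lemma 4.** *The set $\mathcal T$ is at most countable and satisfies (a) and (b).*

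*Proof.* Let $[Y]$ be the class of a bounded operator modulo compact operators. The maps $G_tY=e^{-itA}Ye^{itA}$ induce isometries of the quotient space. The operators

$$
G_tB_\varepsilon(h)=\int_t^{t+\varepsilon}e^{-i\tau A}he^{i\tau A}d\tau
$$

depend continuously in norm on $(t,\varepsilon,h)\in\mathbb R\times(0,\infty)\times C(\overline\Omega)$. The closed linear span $Z$ of their classes is therefore separable and invariant under $G_t$.

Call $\lambda\in\mathbb R$ a frequency if some unit vector $z\in Z$ satisfies $G_tz=e^{i\lambda t}z$ for all $t$. Suppose $z,z'$ correspond to different frequencies $\lambda,\lambda'$. Taking $t=\pi/(\lambda'-\lambda)$ gives $\|z-z'\|=\|z+z'\|$, so $\|z-z'\|\ge1$. By separability, there are at most countably many frequencies.

Let $B_T(h)$ be compact with $h\ne0$. Apply Lemma 3 to a short segment on which $h$ has a strict sign. It shows that $B_\varepsilon(h)$ is not compact for some $\varepsilon>0$. Hence $z(t)=[G_tB_\varepsilon(h)]$ is continuous and nonzero. On the other hand,

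$$
\int_t^{t+T}z(\tau)\,d\tau=G_t\int_0^\varepsilon[G_\tau B_T(h)]\,d\tau=0.
$$

So $z$ has period $T$ and mean zero. By Fejér's theorem, one of its Fourier coefficients, of index $k\ne0$, is nonzero. That coefficient is an eigenvector with frequency $2\pi k/T$. This leaves only countably many possibilities for $T$.

For (a), put $h_m=\pi^{-1}\int_0^\pi h\cos mx\,dx$. Then

$$
\frac2\pi\int_0^\pi h\sin jx\,\sin Nx\,dx=h_{N-j}-h_{N+j}.\tag{18}
$$

The entry of $B_T(h)$ in position $(j+m,j)$ therefore tends to $h_m\int_0^Te^{-imt}dt$ as $j\to\infty$. If $B_T(h)$ is compact, this limit is zero. For irrational $T/\pi$ the integral never vanishes, so $h=0$.

For (b), suppose $B_T(h)$ is compact and $2T<\operatorname{diam}\Omega$. Every $x_0\in\Omega$ is an endpoint of a segment $[x_0,x_0+T\theta_0]\subset\Omega$. Sliding the segment in (17) along itself gives

$$
h(x+T\theta)=h(x)
$$

for $(x,\theta)$ near $(x_0,\theta_0)$. The same identity holds locally for the mollifications $\tilde h$ of $h$. Differentiating in $x$ and in $\theta$ shows that $\nabla\tilde h(x)=\nabla\tilde h(x+T\theta)$ is parallel to every $\theta$ near $\theta_0$. Since $n\ge2$, it vanishes. Thus $h$ is locally constant, and (17) gives $h=0$. □

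For $p,q\in C(\overline\Omega)$, define $D_{q,p}:E^1\to L_2$ by

$$
D_{q,p}\Phi=A^2\big(u(T;q)-u(T;p)\big).
$$

**Lemma 5.** *The map $(q,p)\mapsto D_{q,p}$ is continuous from $C(\overline\Omega)^2$ into the operator norm. If $T\notin\mathcal T$ and $q\ne p$, then $D_{q,p}$ is not compact.*

*Proof.* Continuity follows from (13) and the identity $D_{q,p}-D_{q',p'}=D_{q,q'}-D_{p,p'}$.

Put $h=q-p$. By (8) and the Rellich and Arzelà–Ascoli theorems, $\Phi\mapsto u$ is compact from $E^1$ to $C([0,T];L_2)$. Hence $D_{q,p}-\Lambda_h$ is compact by (14).

For $\Phi=((iA)^{-1}f,f)$ we have $u_t^0=e^{itA}f$, and so

$$
2\Lambda_h\Phi=e^{iTA}B_T(h)f+e^{-iTA}Pf,\qquad P=\int_0^Te^{itA}he^{itA}dt.
$$

Let $Y=-i(e^{iTA}he^{iTA}-h)$. In an eigenbasis of $A$, we have $P_{jk}=Y_{jk}/(\omega_j+\omega_k)$. Therefore

$$
P=\int_0^\infty e^{-\tau A}Ye^{-\tau A}d\tau.
$$

This is a norm convergent integral of compact operators, so $P$ is compact. Compactness of $D_{q,p}$ would now imply compactness of $B_T(h)$, contrary to $T\notin\mathcal T$. □

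The last lemma provides one initial state for all pairs of coefficients. Its final step is the usual infinite convolution argument for Haar null sets [16].

**Lemma 6.** *Let $\mathcal D$ be a countable union of norm compact sets of bounded operators $E^1\to L_2$. Suppose no member of $\mathcal D$ is a compact operator. Then generic $\Phi$ satisfies $D\Phi\ne0$ for all $D\in\mathcal D$.*

*Proof.* For $D_0\in\mathcal D$, there are $c>0$ and a sequence $e_k$ in the unit ball with $\|D_0(e_j-e_k)\|\ge3c$ for $j\ne k$. Whenever $\|D-D_0\|\le c$, we then have

$$
\|D(e_j-e_k)\|\ge c\qquad(j\ne k).\tag{19}
$$

Thus $\mathcal D$ is a countable union of compact sets $\mathcal K$, on each of which (19) holds with one sequence and one constant. The exceptional states form a countable union of the closed sets

$$
Z=\{\Phi:\ \|\Phi\|_{E^1}\le M,\ D\Phi=0\text{ for some }D\in\mathcal K\},\qquad M\in\mathbb N.
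$$

Fix such a set and $\varepsilon>0$. Cover $\mathcal K$ by $N$ subsets of diameter less than $c\varepsilon/M$. We claim that, for every $\Phi$, at most $N$ of the points $\Phi+\varepsilon e_k$ lie in $Z$.

Otherwise two such points, $\Phi+\varepsilon e_j$ and $\Phi+\varepsilon e_k$, are annihilated by operators $D$ and $D'$ from the same subset. Then

$$
c\varepsilon\le\|D(\varepsilon e_k-\varepsilon e_j)\|=\|(D-D')(\Phi+\varepsilon e_k)\|<c\varepsilon,
$$

which is impossible. The claim shows that $Z$ has empty interior, so the exceptional set is meagre.

The claim also gives a random vector of norm at most $\varepsilon$ that lies in each translate of $Z$ with probability at most $\varepsilon$. It suffices to choose uniformly among at least $N/\varepsilon$ of the vectors $\varepsilon e_k$.

Enumerate the closed sets as $Z_i$. Choose independent random vectors $\xi_{ij}$ of this kind for $Z_i$ and $\varepsilon=2^{-i-j}$. The sum $\xi=\sum_{i,j}\xi_{ij}$ converges. Conditioning on all terms except $\xi_{ij}$ gives

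$$
\Pr(\Phi+\xi\in Z_i)\le2^{-i-j}
$$

for every $\Phi$ and $j$. Hence the law of $\xi$ vanishes on every translate of $\bigcup_iZ_i$. □

*Proof of Theorem 2.* Pairs of distinct Hölder continuous functions form the union, over $j\ge2$, of the sets

$$
\{(q,p):\ \|q\|_{C^{1/j}}\le j,\ \|p\|_{C^{1/j}}\le j,\ \|q-p\|_\infty\ge1/j\}.
$$

Each is compact in $C(\overline\Omega)^2$. By Lemma 5, the corresponding operators $D_{q,p}$ satisfy the assumptions of Lemma 6. This proves generic injectivity, and Lemma 4 gives the assertions about $\mathcal T$. □

Exceptional times cannot be omitted in general. For the string, there are nonzero smooth coefficients whose Dirichlet eigenvalues are exactly $k^2$, $k\ge1$ [19]. If $T\in2\pi\mathbb N$, these coefficients and the zero coefficient all give $u(T)=\varphi$, whatever the initial state.

## 5. Explicit Initial States and Hölder Stability

From now on $\Omega=(0,\pi)$. We show that it is enough to add a Weierstrass function, of arbitrarily small amplitude, to the initial velocity of a regular state:

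$$
\Phi=\Phi'+(0,\varepsilon\zeta),\qquad \zeta(x)=\sum_{j\ge1}2^{-3j/4}\sin(2^jx),\qquad \Phi'\in E^2,\quad\varepsilon\ne0.\tag{20}
$$

Such states belong to $E^s$ for every $s<7/4$.

**Theorem 7.** *Let $\Phi$ have the form (20), and let $T/\pi$ be irrational. Then (6) is injective on $W_2^1(0,\pi)$.*

*Suppose also that $|\sin mT|\ge c\,m^{-\nu}$ for all $m\ge1$, with some $c>0$ and $\nu\ge1$. Then, uniformly for $p,q$ in any bounded subset of $W_2^1$,*

$$
\|q-p\|\le C\,\|u(T;q)-u(T;p)\|^{1/(24\nu+30)}.\tag{21}
$$

For each $\nu>1$, almost every $T$ satisfies this Diophantine condition.

*Proof.* Put $h=q-p$ and $\delta=\|u(T;q)-u(T;p)\|$. Let $c_N(f)$ be the $N$th sine coefficient of $f$. By (10), $\|\Lambda_h\Phi'\|_1\le C$. Hence (14), with $\sigma=1$, gives

$$
|c_N(\Lambda_h(0,\zeta))|\le C(N^2\delta+N^{-1}).\tag{22}
$$

By (10) and (18),

$$
c_N(\Lambda_h(0,\zeta))=\sum_{j\ge1}2^{-3j/4}(h_{N-2^j}-h_{N+2^j})\int_0^T\cos(N(T-t))\cos(2^jt)\,dt.\tag{23}
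$$

Take $k\ge2$, $0\le m\le2^{k-2}$, and $N=2^k\pm m$. The $W_2^1$ bound gives $\sum_{i\ge1}i^2h_i^2\le C$. For $j\ne k$ we have $|N-2^j|\ge2^{k-2}$, so these terms contribute $O(2^{-k})$ to (23).

For $j=k$, the difference of cosine coefficients is $h_m+O(2^{-k})$, and the integral is

$$
s_m\cos(2^kT\pm mT/2)+O(2^{-k}),\qquad s_m=\frac{\sin(mT/2)}m,\quad s_0=\frac T2.
$$

Comparison with (22) yields, for both signs,

$$
|h_ms_m\cos(2^kT\pm mT/2)|\le C\eta_k,\qquad \eta_k=2^{11k/4}\delta+2^{-k/4}.\tag{24}
$$

For $m\ge1$, we use the inequalities

$$
|\cos(a+b)|+|\cos(a-b)|\ge|\sin2b|,\qquad |\sin b|\ge\tfrac12|\sin2b|.
$$

For $m=0$, we use (24) at $k$ and $k+1$, together with $\max(|\cos a|,|\cos2a|)\ge1/2$. We obtain

$$
|h_0|\le C\eta_k,\qquad |h_m|\le\frac{Cm\,\eta_k}{\sin^2mT}\quad(1\le m\le2^{k-2}).\tag{25}
$$

If $\delta=0$, letting $k\to\infty$ proves $h=0$.

For (21), it suffices to consider small $\delta>0$. Choose $2^k$ comparable to $\delta^{-1/3}$, so that $\eta_k\le C\delta^{1/12}$. For $1\le m_0\le2^{k-2}$, estimate (25) and the $W_2^1$ bound give

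$$
\|h\|^2\le C\big(m_0^{4\nu+3}\delta^{1/6}+m_0^{-2}\big).
$$

Taking $m_0$ comparable to $\delta^{-1/(24\nu+30)}$ proves (21). □

## 6. Nonuniqueness for Smooth Initial States

The choice of the space of initial states in Theorem 2 matters. In a smoother space, nonuniqueness can persist under all small perturbations.

**Theorem 8.** *Let $T>0$, and let $U$ be a neighborhood in $W_2^1(0,\pi)$ of a constant $c_0\ge0$. There is a nonempty open set of states $\Phi\in E^4$ for which (6) is not injective on $U$.*

We identify $X^s$ with the odd functions in $H^s(\mathbb T)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and extend coefficients evenly. Put $d(x)=\sin x$. Hardy's inequality, applied at $0$ and $\pi$, gives

$$
\|v/d\|_{H^k(\mathbb T)}\le C\|v\|_{k+1},\qquad k=0,1,2.\tag{26}
$$

*Proof.* For $\Phi_*=(\sin x,\beta\sin x)$ and a constant coefficient $c$, the final displacement is $f(1+c)\sin x$, where

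$$
f(\lambda)=\cos(T\sqrt\lambda)+\beta S(\lambda),\qquad S(\lambda)=\frac{\sin(T\sqrt\lambda)}{\sqrt\lambda}.\tag{27}
$$

In the variable $\theta=T\sqrt\lambda$,

$$
\frac{df}{d\theta}=(\beta T-b(\theta))\frac{\theta\cos\theta-\sin\theta}{\theta^2},\qquad b(\theta)=\frac{\theta^2\sin\theta}{\theta\cos\theta-\sin\theta}.
$$

Choose $\theta_*$ close to $T\sqrt{1+c_0}$ such that $\sin\theta_*$, $\theta_*\cos\theta_*-\sin\theta_*$, and $b'(\theta_*)$ are nonzero. Set $\beta=b(\theta_*)/T$. Then $f$ has a strict local extremum at $\lambda_*=\theta_*^2/T^2$, and substitution gives

$$
f(\lambda_*)^2-1=\frac{\sin^2\theta_*\,(\theta_*^2-\sin^2\theta_*)}{(\theta_*\cos\theta_*-\sin\theta_*)^2}>0.
$$

Consequently, for every $c\ne\lambda_*-1$ sufficiently close to $\lambda_*-1$, there is $c'\ne c$, with both constants interior to $U$, such that

$$
f(1+c')=f(1+c),\qquad |f(1+c)|>1,\qquad f'(1+c)\ne0.
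$$

The entire function $f$ has no nonzero real period, since $f(\lambda)\to\infty$ as $\lambda\to-\infty$. By excluding countably many $c$, we can therefore also arrange that $f(k^2+c)\ne f(1+c)$ for all $k\ge2$.

Now put $q=c+g/d$ with $g\in X^2$. By (26), $\|q-c\|_{W_2^1}\le C\|g\|_2$, and $v\mapsto qv=cv+g(v/d)$ is bounded from $X^3$ to $X^2$. For $\Phi\in E^4$, the function $u_t$ solves the same equation with initial state

$$
(\psi,-A^2\varphi-q\varphi)\in E^3.
$$

Apply Section 3 to $u_t$ with $s=3$, and use $A^2u=-u_{tt}-qu$. This shows that

$$
\Psi(g,\Phi)=u(T;c+g/d)-u(T;c')
$$

is an analytic map $X^2\times E^4\to X^4$. It vanishes at $(0,\Phi_*)$.

By (15), $\partial_g\Psi(0,\Phi_*)$ is diagonal in the sine basis, with entries

$$
f'(1+c),\qquad \frac{f(k^2+c)-f(1+c)}{k^2-1}\quad(k\ge2).
$$

None vanishes. Since $\limsup_k|f(k^2+c)|\le1<|f(1+c)|$, their absolute values are comparable to $k^{-2}$. The derivative is thus an isomorphism $X^2\to X^4$.

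For every $\Phi$ near $\Phi_*$, the implicit function theorem gives a small $g$ with $\Psi(g,\Phi)=0$. Then $c+g/d$ and $c'$ are distinct elements of $U$ with the same final displacement. □

## 7. The Necessary and Sufficient Condition for Lipschitz Stability

Throughout this section we assume that

$$
T/\pi\notin\mathbb Q,\qquad \Phi\in E^s\text{ for some }s\in(3/2,2],\qquad \varphi/d\text{ has no zero on }[0,\pi].\tag{28}
$$

The quotient is continuous because $X^s\subset C^1(\mathbb T)$.

Fix $p\in W_2^1$, and write $u=u(\cdot\,;p)$ and $y=u(T)$. The function $V=y/\varphi$ is continuous and even on $\mathbb T$. On $\ell_2(\mathbb Z)$, define the quasi-periodic Schrödinger operators

$$
(H_xa)_m=a_{m+1}+a_{m-1}-2V(x+mT)\,a_m.\tag{29}
$$

They depend continuously in norm on $x$, and $H_{x+T}$ is unitarily equivalent to $H_x$. Since rotation by $T$ has dense orbits, they have a common spectrum $\Sigma$. This set is determined by $T$ and the two displacements $\varphi,y$, without knowledge of $p$.

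Let $\Pi_N$ be the projection onto the first $N$ sine modes.

**Theorem 9.** *Under (28), the following are equivalent.*

*(i) $0\notin\Sigma$.*

*(ii) For every $M$ there are $N$ and $C$ such that, whenever $\|q\|_\infty\le M$,*

$$
\|\varphi(q-p)\|\le C\big(\|u(T;q)-y\|_2+\|\Pi_N(\varphi(q-p))\|\big).\tag{30}
$$

*(iii) For some $N$ and $C$, estimate (30) holds in a $W_2^1$ neighborhood of $p$.*

Recall that $\|\cdot\|_2$ is the $L_2$ norm of the second derivative. The weight $\varphi$ accounts for the vanishing of the wave at the fixed ends.

Put $v=u/\varphi$. This function is continuous on $\mathbb T\times[0,T]$, with $v(0)=1$ and $v(T)=V$. For $g\in L_2$, let $w$ solve

$$
w_{tt}+A^2w+qw=-vg
$$

with zero initial state, and put $L_qg=A^2w(T)$. By (9),

$$
A^2(u(T;q)-y)=L_q(\varphi(q-p)).\tag{31}
$$

On odd functions in $L_2(\mathbb T)$, define

$$
(Hg)(x)=g(x+T)+g(x-T)-2V(x)g(x).
$$

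**Lemma 10.** *There is a compact operator $K$ from $L_2$ into a Hilbert space such that, for $\|q\|_\infty\le M$,*

$$
\|L_qg-\tfrac12Hg\|\le C_M\|Kg\|,\qquad \|L_q-L_p\|\le C_M\|q-p\|_\infty.\tag{32}
$$

*Proof.* We first show that $v_t\in L_2(\mathbb T\times(0,T))$. By (8), $(u-u^0)_t\in C([0,T];X^1)$, so (26) controls its quotient by $d$. For the free solution, use orthogonality in time and $\int_0^\pi(\sin kx/\sin x)^2dx=k\pi$. If $\varphi_k,\psi_k$ are the sine coefficients of the initial state, then

$$
\int_0^{2\pi}\!\!\int_0^\pi|u^0_t/d|^2\,dx\,dt=\pi^2\sum_kk(\psi_k^2+k^2\varphi_k^2)<\infty.
$$

The assertion follows from periodicity in time and (28).

For $f\in L_2(\mathbb T\times(0,T))$, even in $x$, put

$$
(\Gamma_f(t)g)(x)=\frac12\sum_\pm\int_0^tf(x\pm\tau,t-\tau)\,g(x\pm\tau)\,d\tau.
$$

This is d'Alembert's form of $\int_0^t\cos((t-\tau)A)(f(\tau)g)\,d\tau$. Splitting the integral into pieces of length at most $2\pi$ shows that its kernel on $\mathbb T^2$ has $L_2$ norm at most $C_T\|f\|_{L_2}$. Therefore

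$$
Kg=\big(\Gamma_{v_t}(T)g,\ \Gamma_v(\cdot)g\big)
$$

is a Hilbert–Schmidt operator into $L_2\times L_2(0,T;L_2)$.

For $g=\varphi h$ with $h$ bounded, identity (11) becomes

$$
L_qg=\tfrac12Hg+\Gamma_{v_t}(T)g+R.\tag{33}
$$

Both sides are continuous from $L_2$ into distributions, so (33) holds for every $g\in L_2$. Next, (7) gives

$$
\|w_t(t)\|\le\|\Gamma_v(t)g\|+MT\int_0^t\|w_t(\tau)\|\,d\tau.
$$

By (12) and Gronwall's inequality,

$$
\|R\|\le2M\int_0^T\|w_t\|\,dt\le C_M\|Kg\|.
$$

This proves the first estimate.

Only $R$ depends on $q$ in (33). The difference of the solutions $w_q,w_p$ solves the equation with coefficient $q$ and source $-(q-p)w_p$. Thus (8) and (12) give the second estimate. □

The next lemma is an instance of the trajectory method for weighted shift operators [20]. We include a proof because $H$ acts only on odd functions.

**Lemma 11.** *If $0\notin\Sigma$, then $H$ is invertible. If $0\in\Sigma$, then for every $\varepsilon>0$ there is an orthonormal sequence of odd functions $g_j$ with $\|Hg_j\|\le\varepsilon$.*

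*Proof.* Let $\rho=\operatorname{dist}(0,\Sigma)>0$, and take a nonzero $\eta\in C_c^1(\mathbb R)$. Apply $\|H_xa\|\ge\rho\|a\|$ to

$$
a_m=\eta(m/N)\,g(x+mT).
$$

In $L_2(\mathbb T;\ell_2)$, the difference between $H_xa$ and the sequence $\eta(m/N)(Hg)(x+mT)$ has norm $O(N^{-1/2})\|g\|$. Divide by $(\sum_m|\eta(m/N)|^2)^{1/2}$ and let $N\to\infty$. We obtain $\|Hg\|\ge\rho\|g\|$. Since $H$ is self-adjoint, it is invertible.

Now let $0\in\Sigma$. Choose $x_0$ so that all points $\pm(x_0+mT)$ are distinct in $\mathbb T$. This excludes only countably many choices. There is a finitely supported unit vector $a$ with $\|H_xa\|<\varepsilon$ for all $x$ in a small interval $I$ about $x_0$. Shrink $I$ until the intervals $\pm(I+mT)$ are disjoint for all $m$ within distance one of the support of $a$.

For $\eta\in L_2(I)$, extended by zero, put

$$
g(x)=\sum_ma_m\big[\eta(x-mT)-\eta(-x-mT)\big].
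$$

For $x\in I$ and the indices just described, $(Hg)(x+mT)=\eta(x)(H_xa)_m$. Also, $Hg$ is odd and vanishes outside the listed intervals. Hence $\|Hg\|\le\varepsilon\|g\|$ on an infinite-dimensional space. □

*Proof of Theorem 9.* Assume (i). Lemmas 10 and 11 give

$$
\|g\|\le C_M(\|L_qg\|+\|Kg\|).
$$

Since $K$ is compact, $\|K(I-\Pi_N)\|\to0$. For large $N$ this part can be absorbed on the left, and (31) gives (ii). Clearly (ii) implies (iii).

Assume (iii). Substitute $q=p+th$ with $h\in W_2^1$, divide by $|t|$, and let $t\to0$. By (31) and (32),

$$
\|g\|\le C(\|L_pg\|+\|\Pi_Ng\|)\le C'(\|Hg\|+\|Kg\|+\|\Pi_Ng\|)
$$

for $g=\varphi h$, and hence for all $g\in L_2$ by density. Compact operators send orthonormal sequences to sequences tending to zero. The second part of Lemma 11 therefore excludes $0\in\Sigma$. □

We next remove the finite-dimensional term in (30). Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $A^2+p$, and let $\chi_1$ be its positive first eigenfunction. With $S$ as in (27), assume that

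$$
S(\lambda_1)\ne0,\qquad S'(\lambda_1)\ne0,\qquad S(\lambda_k)\ne S(\lambda_1)\quad(k\ge2).\tag{34}
$$

For fixed $p$, this excludes at most countably many times, since $S(\lambda)=T-\lambda T^3/6+\cdots$ is analytic in $T$.

Consider the initial states $(\varphi,\psi+\beta\chi_1)$, $\beta\in\mathbb R$. Let $\mathcal R$ be the set of $\beta$ for which the corresponding spectrum $\Sigma$ contains zero.

**Theorem 12.** *Assume (28) and (34). Then $\mathcal R$ is compact, and there is a set $\mathcal R'\subset\mathbb R\setminus\mathcal R$, with no accumulation point outside $\mathcal R$, such that the following holds. For the initial state $(\varphi,\psi+\beta\chi_1)$, an estimate*

$$
\|\varphi(q-p)\|\le C\|u(T;q)-u(T;p)\|_2\tag{35}
$$

*is valid in some $W_2^1$ neighborhood of $p$ if and only if $\beta\notin\mathcal R\cup\mathcal R'$.*

*If $\Phi$ also has the form (20), then for these $\beta$ estimate (35) holds on every bounded subset of $W_2^1$.*

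*Proof.* The operator $L_p$ for the state with parameter $\beta$ has the form $L^\beta=L^0+\beta L'$. By (15),

$$
L'g=A^2\sum_k\frac{S(\lambda_k)-S(\lambda_1)}{\lambda_k-\lambda_1}\Big\langle\frac{\chi_1}{\varphi}g,\chi_k\Big\rangle\chi_k.
$$

The function $\chi_1/\varphi$ is continuous and has a strict sign on $[0,\pi]$, because $\chi_1$ has simple zeros at the ends. By (34) and $S(\lambda_k)\to0$, the quotients in the sum are nonzero and comparable in absolute value to $k^{-2}$. The domain of $A^2+p$ is $X^2$, so $L'$ is invertible. Hence $L^\beta$ is invertible for all large complex $\beta$.

Lemma 10, applied at $\beta=0$ and $\beta=1$, shows that for every $\beta\in\mathbb C$,

$$
L^\beta=\tfrac12H-\beta S(\lambda_1)\frac{\chi_1}{\varphi}+\text{a compact operator},\tag{36}
$$

where $H$ corresponds to $\beta=0$. Call the first two terms the principal part. By Lemma 11, for real $\beta$ it is invertible exactly when $\beta\notin\mathcal R$. Thus $\mathcal R$ is closed and bounded. For nonreal $\beta$, the principal part has strictly definite imaginary part and is again invertible.

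Consequently, $L^\beta$ is Fredholm of index zero on the connected set $\mathbb C\setminus\mathcal R$. An analytic family of Fredholm operators on a connected open set, invertible at one point, is invertible outside a set with no accumulation point in that open set [21, Chapter XI]. Let $\mathcal R'$ consist of the real exceptional points.

For $\beta\in\mathcal R$, Theorem 9 excludes (35). For $\beta\in\mathcal R'$, the operator $L^\beta$ has a nontrivial kernel. Linearizing (35), as in the preceding proof, would make it bounded below, so (35) fails again. For every other real $\beta$, relations (31) and (32) prove (35) when $\|q-p\|_\infty$ is less than some $\eta>0$.

Finally, suppose $\Phi$ has the form (20). So does $(\varphi,\psi+\beta\chi_1)$, and Theorem 7 gives injectivity. A closed ball in $W_2^1$ is compact in $C[0,\pi]$. By (13), the right side of (35) has a positive lower bound on the part of this ball where $\|q-p\|_\infty\ge\eta$. Increasing $C$ proves (35) on the whole ball. □

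The set $\mathcal R$ can be intricate even for trigonometric initial states. The almost Mathieu operator is

$$
a\longmapsto a_{m+1}+a_{m-1}+2\kappa\cos(2x+2mT)\,a_m.\tag{37}
$$

For irrational $T/\pi$ and real $\kappa\ne0$, its spectrum is a Cantor set, by the Ten Martini theorem of Avila and Jitomirskaya [22]. Its Lebesgue measure is $4\,|1-|\kappa||$, a formula whose proof was completed by Avila and Krikorian [23].

**Corollary 13.** *Let $p=c$ be constant, let $T/\pi$ be irrational, and assume (34). Take*

$$
u(x,0)=\sin x,\qquad u_t(x,0)=\beta\sin x+\gamma\sin3x,
$$

*and suppose that $\kappa=-2\gamma S(9+c)\ne0$. The set of $\beta$ for which (35) fails in every neighborhood of $p$ is the union of an at most countable set and a Cantor set of measure*

$$
\frac{2\,|1-|\kappa||}{|S(1+c)|}.
$$

*Proof.* Since $\sin3x/\sin x=1+2\cos2x$, operator (29) equals (37) minus the constant

$$
2\cos(T\sqrt{1+c})+2\beta S(1+c)+2\gamma S(9+c).
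$$

Hence $\mathcal R$ is an affine image of the spectrum of (37), with scale factor $1/(2|S(1+c)|)$. The conclusion follows from Theorem 12. □

## 8. Convergence of the Optimal Solutions

We return to (2) and (3), with $l=\pi$. The preceding results supply the identifiability needed in the standard convergence argument for Tikhonov regularization [24].

**Corollary 14.** *Let $T/\pi$ be irrational, and let $\Phi$ be generic as in Theorem 2 or of the form (20). Let $p\in Q$, $r\in W_2^1$, and $\|y-u(T;p)\|\le\delta$. Then $J_\alpha$ has a minimizer on $Q$, and every choice of minimizers $q_\alpha$ satisfies*

$$
\|q_\alpha-p\|_{W_2^1}\to0\qquad\text{as }\alpha\to0\text{ and }\delta^2/\alpha\to0.
$$

*If $\Phi$ has the form (20) and $T$ satisfies the Diophantine condition of Theorem 7, then also*

$$
\|q_\alpha-p\|\le C(\delta+\sqrt\alpha)^{1/(24\nu+30)}.\tag{38}
$$

*Proof.* The set $Q$ is weakly compact in $W_2^1$, and weak convergence in this space implies uniform convergence. By (13), $J_\alpha$ is weakly lower semicontinuous, so it attains its minimum. Comparison with $p$ gives

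$$
\|u(T;q_\alpha)-y\|^2+\alpha\|q_\alpha-r\|_{W_2^1}^2\le\delta^2+\alpha\|p-r\|_{W_2^1}^2.\tag{39}
$$

Every weak limit point of $q_\alpha$ therefore has final displacement $u(T;p)$. Since $W_2^1\subset C^{1/2}$, it equals $p$ by Theorem 2 or Theorem 7.

Inequality (39) also gives $\limsup\|q_\alpha-r\|_{W_2^1}\le\|p-r\|_{W_2^1}$, so the convergence is strong. Finally, (39) and (21) imply (38). □

## References

[1] S. İğret Araz and M. Subaşı, "On the control of coefficient function in a hyperbolic problem with Dirichlet conditions," *International Journal of Differential Equations*, vol. 2018, Article ID 7417590, 2018.

[2] M. Goebel, "On existence of optimal control," *Mathematische Nachrichten*, vol. 93, pp. 67–73, 1979.

[3] A. Hasanov, "Simultaneous determination of the source terms in a linear hyperbolic problem from the final overdetermination: weak solution approach," *IMA Journal of Applied Mathematics*, vol. 74, pp. 1–19, 2009.

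[4] R. K. Tagiyev, "On optimal control of the hyperbolic equation coefficients," *Automation and Remote Control*, vol. 73, pp. 1145–1155, 2012.

[5] V. Isakov, "Inverse parabolic problems with the final overdetermination," *Communications on Pure and Applied Mathematics*, vol. 44, pp. 185–209, 1991.

[6] Z. Zhang, Z. Zhang, and Z. Zhou, "Identification of potential in diffusion equations from terminal observation: analysis and discrete approximation," arXiv:2201.01563, 2022.

[7] D. G. Bourgin and R. Duffin, "The Dirichlet problem for the vibrating string equation," *Bulletin of the American Mathematical Society*, vol. 45, pp. 851–858, 1939.

[8] F. Gonzalez, T. Kakehi, J. Christensen, and J. Wang, "The snapshot problem for the wave equation," arXiv:2308.12208, 2023.

[9] A. L. Bukhgeim and M. V. Klibanov, "Global uniqueness of a class of multidimensional inverse problems," *Soviet Mathematics Doklady*, vol. 24, pp. 244–247, 1981.

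[10] O. Yu. Imanuvilov and M. Yamamoto, "Global Lipschitz stability in an inverse hyperbolic problem by interior observations," *Inverse Problems*, vol. 17, pp. 717–728, 2001.

[11] T. Helin, M. Lassas, and L. Oksanen, "An inverse problem for the wave equation with one measurement and the pseudorandom source," *Analysis & PDE*, vol. 5, pp. 887–912, 2012.

[12] A. Feizmohammadi and Y. Kian, "Global recovery of a time-dependent coefficient for the wave equation from a single measurement," arXiv:2002.11598, 2020.

[13] P. Caro and A. Ruiz, "An inverse problem for data-driven prediction in quantum mechanics," arXiv:2302.10553, 2023.

[14] M. Cañizares, P. Caro, I. Parissis, and T. Zacharopoulos, "The initial-to-final-state inverse problem with time-independent potentials," arXiv:2503.06205, 2025.

[15] M. Cañizares and T. Zacharopoulos, "Stability estimates for the initial-to-final-state inverse problem," arXiv:2609.00257, 2026.

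[16] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, vol. 27, pp. 217–238, 1992.

[17] A. Weinstein, "Asymptotics of eigenvalue clusters for the Laplacian plus a potential," *Duke Mathematical Journal*, vol. 44, pp. 883–892, 1977.

[18] A. Connes, "Geometry from the spectral point of view," *Letters in Mathematical Physics*, vol. 34, pp. 203–238, 1995.

[19] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*, Academic Press, Boston, 1987.

[20] A. Antonevich, *Linear Functional Equations: Operator Approach*, Birkhäuser, Basel, 1996.

[21] I. Gohberg, S. Goldberg, and M. A. Kaashoek, *Classes of Linear Operators*, vol. I, Birkhäuser, Basel, 1990.

[22] A. Avila and S. Jitomirskaya, "The Ten Martini Problem," *Annals of Mathematics*, vol. 170, pp. 303–342, 2009.

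[23] A. Avila and R. Krikorian, "Reducibility or nonuniform hyperbolicity for quasiperiodic Schrödinger cocycles," *Annals of Mathematics*, vol. 164, pp. 911–940, 2006.

[24] H. W. Engl, K. Kunisch, and A. Neubauer, "Convergence rates for Tikhonov regularisation of non-linear ill-posed problems," *Inverse Problems*, vol. 5, pp. 523–540, 1989.
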